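# The Likelihood of a Stochastic Blockmodel Is Hard to Compute for Typical Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The likelihood of a blockmodel with latent blocks is a sum over all colorings of the vertices. It is shown that this sum is hard to compute for graphs generated by the model itself. The generating parameters are fixed rational numbers, with edge probabilities strictly between 0 and 1. For any number of true blocks, a polynomial-time algorithm that finds the exact two-block likelihood function with probability bounded away from 0 would imply $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$.

A dichotomy is obtained for the value of the likelihood at the true parameter of a two-block model. It assumes the randomized exponential time hypothesis, and that the within-block probabilities differ or the blocks are equally probable. The value is computable in polynomial time, with polynomially small failure probability, if and only if the model belongs to the $p_1$ family. Outside this family, for $n$ vertices, any constant multiple of $n$ digits can be computed in this sense, but $n^{1+\varepsilon}$ digits cannot.

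A by-product is that the Tutte polynomial of a Bernoulli graph with fixed rational edge probability is #P-hard on average.

**Keywords:** Average-case complexity; Colored graph; Ising model; Latent class model; Likelihood; Tutte polynomial.

## 1. Introduction

In a stochastic blockmodel (Holland, Laskey, and Leinhardt 1983), the probability of an edge is determined by the colors of its end vertices. When the colors are unobserved, the likelihood is a sum over all colorings. For two colors, Snijders and Nowicki (1997) collected the terms of this sum into a table of polynomial size. They could fill in the table only by exponential enumeration, and therefore gave up maximum likelihood in favor of Gibbs sampling. Later simulation methods (Nowicki and Snijders 2001) and variational methods (Daudin, Picard, and Robin 2008; Bickel, Choi, Chang, and Zhang 2013) start from the same premise, that the likelihood is intractable.

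For the graphs that a statistician expects to see, this premise is not evident. Snijders and Nowicki also showed that the colors of a large graph from the model can be recovered by a simple algorithm, so the dominant term of the sum is known. Sums of this kind are hard in the worst case (Jaeger, Vertigan, and Welsh 1990; Bulatov and Grohe 2005), but the proofs use graphs that a blockmodel almost never produces.

Average-case #P-hardness is known for inputs that contain random numbers from a large range. Lipton (1991) and Cai, Pavan, and Sivakumar (1999) treated permanents over large finite fields, and Gamarnik and Kızıldağ (2021) treated spin glasses with Gaussian couplings. These proofs interpolate along a curve of inputs, which cannot be done directly with entries 0 and 1. For Bernoulli graphs, Boix-Adserà, Brennan, and Bresler (2019) showed that counting $k$-cliques is about as hard as in the worst case. Their reduction makes $(\log n)^{O(k^2)}$ queries, and thus concerns small $k$. We know of no earlier #P-hardness result for a counting problem on Bernoulli graphs with constant edge probability.

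This paper proves such a result for the two-block likelihood function, under every blockmodel with fixed rational parameters and edge probabilities in $(0,1)$ (Section 3). Section 4 considers the likelihood at the true parameter only. Under the assumptions stated there, the tractable models are exactly the undirected versions of the $p_1$ blockmodels of Wasserman and Anderson (1987). Section 5 describes the reduction. All proofs are in the Appendix.

## 2. Some Notation for Graphs, Blocks, and Algorithms

A graph on $V=\{1,\dots,n\}$ is represented by its adjacency matrix $\mathbf y$, and a coloring by $\mathbf x\in\{1,\dots,m\}^n$. There are $n_b$ vertices of color $b$. The *block degree* $d_{vb}$ is the number of neighbors of $v$ with color $b$. For $S\subseteq V$, let $e(S)$ be the number of edges inside $S$, and $\mathrm{cut}(S)$ the number of edges leaving $S$.

In a *blockmodel*, the colors $X_v$ are independent with probabilities $\theta_1,\dots,\theta_m$. Given the colors, the $Y_{uv}$ are independent Bernoulli variables with means $\eta_{X_uX_v}$. **Throughout, the generating parameters are rational and do not depend on $n$, with $\theta_a>0$ and $0<\eta_{ab}<1$.** The case $m=1$ is the Bernoulli graph $G(n,p)$.

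For two colors, write $\theta=\theta_2$ and

$$o_{ab}=\frac{\eta_{ab}}{1-\eta_{ab}},\qquad \beta_1=\frac{o_{12}}{o_{11}},\qquad \beta_2=\frac{o_{22}}{o_{12}},\qquad z=\frac{\beta_2}{\beta_1}=\frac{o_{11}o_{22}}{o_{12}^2}. \tag{1}$$

Let $F_k(i,j)$ be the number of sets $S$ with $|S|=k$, $e(V\setminus S)=i$, and $e(S)=j$. This is the table of Snijders and Nowicki (1997, Section 4.1). The two-block likelihood is

$$P(\mathbf y;\theta,\eta)=o_{12}^{e(V)}\sum_{k=0}^n a_k\sum_{i,j}F_k(i,j)\,\beta_1^{-i}\beta_2^{j}, \tag{2}$$

where

$$a_k=\theta^k(1-\theta)^{n-k}(1-\eta_{11})^{\binom{n-k}2}(1-\eta_{12})^{k(n-k)}(1-\eta_{22})^{\binom k2}.$$

Conversely, $F$ is obtained from polynomially many exact values of (2), by interpolating first in $\theta/(1-\theta)$ and then in $1/\beta_1$ and $\beta_2$. *Computing the likelihood function* will therefore mean computing $F$.

Algorithms may be randomized. Success probabilities refer jointly to the graph and the algorithm, and are required for all sufficiently large $n$. A number is computed *to $b$ digits* if the relative error is at most $2^{-b}$. We ignore the exponentially small errors that arise when rational probabilities are simulated by fair coins.

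The equality $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$ would mean that every counting problem in #P can be solved in randomized polynomial time. It implies $\mathrm{NP}\subseteq\mathrm{BPP}$. The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no randomized algorithm decides 3-satisfiability with $v$ variables in time $O(2^{cv})$.

## 3. The Likelihood Function

**Theorem 1.** *Let $\mathbf Y$ be generated by a blockmodel with any number $m\ge1$ of colors. There is a $\gamma>0$ such that, if a polynomial-time algorithm computes the two-block likelihood function of $\mathbf Y$ with probability at least $n^{-\gamma}$, then $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$.*

Remarks.

1. The theorem also holds if the algorithm is told the true colors.
2. The proof uses only the entries $F_k(i,j)$ for which $k$ is at most a small power of $n$.

For $m=1$ the method applies to some classical graph polynomials.

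**Corollary 1.** *Let $\mathbf Y\sim G(n,p)$, with fixed rational $p\in(0,1)$. Each of the following statements holds for some $\gamma>0$.*

*(a) If a polynomial-time algorithm computes the polynomial $\sum_S\xi^{\mathrm{cut}(S)}$, or the Tutte polynomial, with probability at least $n^{-\gamma}$, then $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$.*

*(b) Fix a rational $\beta\in(0,1)$. If a polynomial-time algorithm computes the number $\sum_S\beta^{\mathrm{cut}(S)}$ exactly with probability at least $n^{-\gamma}$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The number in (b) is the partition function of the ferromagnetic Ising model, which can be approximated efficiently for every graph (Jerrum and Sinclair 1993).

## 4. The Likelihood at the True Parameter

Now let $m=2$, and consider the single number $P(\mathbf Y;\theta,\eta)$, where $(\theta,\eta)$ is the generating parameter. The model is a $p_1$ blockmodel if $\log o_{ab}$ is the sum of an effect of $a$ and an effect of $b$. This is equivalent to $z=1$.

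### 4.1 What Can Be Computed

**Theorem 2.** *(a) If $z=1$, then $P(\mathbf y;\theta,\eta)$ can be computed exactly in polynomial time for every graph.*

*(b) For every two-block model and every constant $C$, a polynomial-time algorithm computes $P(\mathbf Y;\theta,\eta)$ to $Cn$ digits with probability $1-O(n^{-10})$.*

Both parts follow by known methods, and are included to mark the boundary. Part (a) corresponds to the rank-one case of Bulatov and Grohe (2005). Part (b) uses concentration of the posterior distribution of the colors, as in Celisse, Daudin, and Pierre (2012).

### 4.2 What Cannot Be Computed

**Theorem 3.** *Consider a two-block model with $z\ne1$, and assume that $\eta_{11}\ne\eta_{22}$ or $\theta=1/2$. Let $\varepsilon>0$.*

*(a) Under rETH, there is no $\delta>0$ for which a polynomial-time algorithm computes $P(\mathbf Y;\theta,\eta)$ to $n^{1+\varepsilon}$ digits with probability at least $1-n^{-\delta}$.*

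*(b) Suppose that some odd prime $q$, which divides no numerator or denominator of $\beta_1$ and $\beta_2$, satisfies*

$$z\equiv-1 \pmod q. \tag{3}$$

*Then there is a $\gamma>0$ such that, if a polynomial-time algorithm computes $P(\mathbf Y;\theta,\eta)$ to $n^{1+\varepsilon}$ digits with probability at least $n^{-\gamma}$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Remarks.

1. Theorems 2 and 3(a) together cover every rational point of the usual identifiable parameter space $\{\eta_{11}<\eta_{22}\}$.
2. Condition (3) can be met whenever $\eta_{11}=\eta_{22}\ne\eta_{12}$. Then $z=a^2/b^2$ for coprime $a\ne b$. The number $a^2+b^2$ exceeds 2 and is not divisible by 4, so it has an odd prime factor, which does not divide $ab$.
3. Condition (3) can be met on a dense set of parameters, since the rationals in a given residue class modulo $q$ are dense.

## 5. The Reduction

The reduction has two parts. The first shows that an algorithm for the large graph reveals detailed information about a small random graph placed inside it. The second hides an arbitrary counting problem in that small graph.

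### 5.1 Extracting a Small Graph

**Definition 1.** *A* weight system *consists of fixed positive rationals $f,z,\beta_1,\dots,\beta_m$ with $\beta_1\ne1$, together with a sign, a positive integer* charge, *and a positive rational $\alpha_a$ for each color $a$. Signs and charges are fixed. The $\alpha_a$ may be any functions of $\mathbf x$ computable in polynomial time. If $\sigma_v$ and $g_v$ denote the sign and charge of the color of $v$, put $g(S)=\sum_{v\in S}g_v$ and*

$$w_v=\alpha_{x_v}\prod_b\beta_b^{\sigma_vd_{vb}},\qquad W(S)=\prod_{v\in S}w_v\prod_{\{u,v\}\subseteq S}(fz^{y_{uv}})^{\sigma_u\sigma_v}.$$

*For a positive integer $N$, the* level sums *are $Z_k=\sum_{g(S)=k}W(S)^N$.*

All sizes are tied to an integer $\lambda\to\infty$ by

$$t=\lambda^{25},\qquad K=t^{8m},\qquad n=K^A,\qquad K_1=4Kg_{\max}, \tag{4}$$

where $A$ is a large constant integer and $g_{\max}$ is the largest charge.

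A pair $(N,M)$ with $1\le N\le\lambda$ and $2\le M\le5^\lambda$ has *period* $\omega$ if $M$ is coprime to the numerators and denominators of $z,\beta_1,\dots,\beta_m$, and the $N\omega$-th powers of these numbers are congruent to 1 modulo $M$.

Let $H$ be a graph whose vertices are divided into a bounded number of *types*. Its *profile* is the table of the sums

$$\sum_S z^{Ne_H(S)} \pmod M,$$

where each sum extends over the vertex sets with prescribed numbers of vertices of each type.

**Theorem 4.** *Fix a blockmodel, a weight system, a period $\omega$, a number of types, and $\delta>0$. Let $A$, and then $\lambda$, be sufficiently large, and let $(N,M)$ have period $\omega$. Suppose that a polynomial-time algorithm, given $(\mathbf X,\mathbf Y,N)$, returns $Z_0,\dots,Z_{K_1}$ with probability $\pi$.*

*Then there is a polynomial-time procedure in two stages. The first stage announces $p\in\{\eta_{11},\dots,\eta_{mm}\}$. The second receives a random typed graph $H$. The law of $H$ must depend on the first stage only through $p$ and, disregarding types, be within total variation distance $1/K$ of $G(t,p)$.*

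*(a) If $\pi\ge4/\lambda$, the procedure returns at most $\lambda$ tables, which include the profile of $H$ with probability at least $1/\lambda$.*

*(b) If $\pi\ge1-n^{-\delta}$, it returns the profile of $H$ with probability $1-O(1/K)$.*

The idea is as follows. Degrees fluctuate by about $\sqrt n$, so a few degrees can be shifted by much smaller amounts without making the graph atypical. A sequence of such shifts takes the place of the curve used in earlier interpolation arguments. The altered edges also have other end vertices, whose effect cannot be controlled. We therefore shift only the vertices whose weights contain the lowest powers of a suitable prime $r$. After normalization, every term involving another vertex vanishes modulo a high power of $r$.

### 5.2 Hiding a Counting Problem

A Bernoulli graph on $t$ vertices contains all induced subgraphs only up to order about $\log t$. Signed sums allow much larger graphs to be represented in it.

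**Lemma 1.** *Fix a rational $p\in(0,1)$. Let $\Gamma$ be any graph on $U=\{1,\dots,k\}$, with $k\le t^{1/5}$. In polynomial time one can generate a graph $H$ on $\{1,\dots,t\}$, a vertex set $I$ disjoint from $U$, and signs $\epsilon_v$, with the following properties for some $c>0$. The law of $H$ is within total variation distance $O(e^{-c\sqrt t})$ of $G(t,p)$. Except with probability $O(e^{-c\sqrt t})$,*

$$\sum_{R\subseteq I}(-1)^{e_H(S\cup R)}=\pm2^{|I|/2}(-1)^{e_\Gamma(S)}\prod_{v\in S}\epsilon_v\qquad\text{for all }S\subseteq U, \tag{5}$$

*where the leading sign does not depend on $S$.*

The construction makes $\Gamma$ a pivot-minor of $H$. Ascoli, Frederickson, Frederickson, McFarland, and Post (2026) proved, by a nonconstructive second moment argument, that $G(t,1/2)$ typically contains every graph on $c\sqrt t$ vertices as a pivot-minor. Lemma 1 also uses second moments, but produces the graph together with the witness. Related questions on the hardness of random graph states were studied by Ghosh, Hangleiter, and Helsen (2024).

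**Lemma 2.** *Assume the conditions of Theorem 4(a) with eight types. Suppose also that $M$ is odd and $z^N\equiv-1\pmod M$. Then the number of satisfying inputs of any Boolean circuit with at most $\lambda$ inputs and gates can be computed modulo $M$ in polynomial time, with probability $1-o(1)$.*

## 6. Examples

For $\theta=1/2$, $\eta_{11}=\eta_{22}=2/3$, and $\eta_{12}=1/3$, we have $z=16$, and (3) holds with $q=17$. The blocks of a large graph from this model are easy to recover. Nevertheless, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds the exact probability of the observed graph in even one percent of cases.

For $(\eta_{11},\eta_{12},\eta_{22})=(1/3,1/2,2/3)$ we have $z=1$, and the likelihood is easy to compute. For $(1/2,1/2,3/4)$ we have $z=3$, so part (a) of Theorem 3 applies but part (b) does not.

## 7. Discussion

Snijders and Nowicki (1997) observed that the blocks are easy to recover while the likelihood seems to require exhaustive enumeration. Under standard complexity assumptions, both features occur for the same typical graphs: no polynomial-time method fills in their table. The results concern exact or very precise computation. They do not say that a statistically adequate approximation is hard, as Theorem 2(b) makes clear.

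Some questions remain. Theorem 3 does not cover $\eta_{11}=\eta_{22}$ with $\theta\ne1/2$, where the two labelings of the true partition contribute unequally. We do not know whether (3) is needed in part (b). The exponent $\gamma$ is small, and we have not tried to optimize it. Sparse graphs, and the likelihood integrated against a fixed prior, are not treated.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\rho=\sqrt{n\log n}$. For a fixed prime $r$, let $\nu$ be the $r$-adic valuation and $\mathcal O$ the ring of rationals with $\nu\ge0$.

The first lemma adapts the decoding methods of Sudan (1997) and Roth and Ruckenstein (2000) to $\mathcal O$.

**Lemma 3.** *Let $L=\lambda^2D$. Let $\xi_1,\dots,\xi_L$ and $\Phi_1,\dots,\Phi_L$ be given elements of $\mathcal O$, with $\nu(\xi_i-\xi_j)\le e_0$ for $i\ne j$. Suppose that $\Pi\in\mathcal O[\xi]$ has degree at most $D$, and that $\Pi(\xi_\tau)\equiv\Phi_\tau\pmod{r^\Theta}$ for more than $2\lambda D$ indices $\tau$. In time polynomial in $\Theta$ and the input length, one can list at most $\lambda$ polynomials, one of which is congruent to $\Pi$ modulo $r^{\Theta'}$, where $\Theta'=\lfloor(\Theta-2\lambda De_0)/\lambda\rfloor$.*

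**Proof.** By linear algebra, find a nonzero polynomial $Q(\xi,\zeta)$, of degree at most $\lambda D$ in $\xi$ and $\lambda$ in $\zeta$, that vanishes at all $(\xi_\tau,\Phi_\tau)$. Scale it to have coprime integer coefficients. The polynomial $Q(\xi,\Pi(\xi))$ has degree at most $2\lambda D$, so Lagrange's formula shows that it is divisible by $r^{\lambda\Theta'}$.

Construct a tree with root $Q_0=Q$. At a node $Q_i$, find the roots $\zeta=c_i(\xi)\in\mathbb F_r[\xi]$ of $Q_i$ modulo $r$ that have degree at most $D$. This takes polynomial time (Roth and Ruckenstein 2000). Represent each root with coefficients in $\{0,\dots,r-1\}$, and form the child

$$Q_{i+1}(\xi,\zeta)=r^{-\mu}Q_i(\xi,c_i+r\zeta),$$

where $\mu$ is as large as integrality permits.

If $c_i$ has multiplicity $j$, the coefficient of $\zeta^j$ shows that $\mu\le j$. The degree in $\zeta$ of $Q_{i+1}$ modulo $r$ is at most $\mu$. Hence the sum of these degrees over a generation never increases, and each generation has at most $\lambda$ nodes.

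Write $\Pi=\sum_ic_ir^i$ in $r$-adic digits, and put $\Pi_i=\sum_{j\ge i}c_jr^{j-i}$. By induction, $Q_i(\xi,\Pi_i)$ is divisible by $r^{\lambda(\Theta'-i)}$ along the path given by these digits. So $c_i$ is a root for every $i<\Theta'$, and the paths of length $\Theta'$ give the required list. ■

### Proof of Theorem 4

Choose a prime $r$ with $\nu(\beta_1)\ne0$. Let $J_0$ equal 2 plus $\omega^{m+1}$ times the number of types, and put

$$D=(4K+1)^{J_0},\quad L=\lambda^2D,\quad s=2\omega LD,\quad \Delta=\lfloor\sqrt n/\log n\rfloor,\quad \ell=\lceil\rho/t^4\rceil .$$

Take $A$ so large that $K^3s\le\min(n^{1/4},n^\delta)$. Then

$$K^3s\le\ell,\qquad \lambda t\ell=o(\Delta),\qquad L^2=o(\Delta). \tag{6}$$

We use the following elementary fact. For a binomial distribution with fixed success probability and between $cn$ and $n$ trials, consecutive probabilities within $O(\rho)$ of the mean have ratio $1+O(\rho/n)$.

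*Step 1: Few vertices have low scores.* Generate $(\mathbf x,\mathbf y)$ from the blockmodel. By Hoeffding's inequality, with probability $1-O(n^{-10})$,

$$n_b\ge\theta_bn/2,\qquad |d_{vb}-n_b\eta_{x_vb}|\le3\rho\qquad\text{for all }v,b. \tag{7}$$

Condition on a coloring that satisfies the first inequality. Define the *score* $h_v=\nu(w_v)/g_v$. For each color, this is an affine function of the block degrees with fixed slopes, and the slope in $d_{v1}$ is nonzero.

Let $\mu(h)$ be the expected number of scores not exceeding $h$. A bounded shift of $d_{v1}$ lowers $h_v$ by at least 1. The binomial fact and Hoeffding's inequality therefore give

$$\mu(h+1)\le(1+C\rho/n)\,\mu(h)+n^{-10}. \tag{8}$$

Let $h_0$ be the least integer with $\mu(h_0)\ge2K$. Since $\Delta\rho/n\to0$, we have $\mu(h)=(2+o(1))K$ for $h_0\le h\le h_0+3\Delta$.

The events $\{h_u\le h\}$ and $\{h_v\le h\}$ are independent given $y_{uv}$, and this edge changes each score by a bounded amount. Their covariance is thus at most

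$$C\,P(|h_u-h|\le C)\,P(|h_v-h|\le C).$$

For $h=h_0$ and $h=h_0+2\Delta$, inequality (8) bounds the sum of these terms by $O((K\rho/n)^2)=o(1)$. So the number of scores not exceeding $h$ has variance $O(K)$.

Call $v$ *low* if $h_v\le h_0+2\Delta$. By Chebyshev's inequality, with probability $1-O(1/K)$,

$$\text{at least }K\text{ scores are at most }h_0,\text{ and at most }4K\text{ vertices are low.} \tag{9}$$

*Step 2: A stable selection.* Divide $\mathbb Z^m$ into cubes of side $\ell$, with a uniformly random offset. A *cell* is a color together with a cube. Each vertex belongs to the cell given by its color and block degrees. The *height* of a cell is the score at the smallest corner of its cube, rounded down.

Among the cells with at least $t$ vertices, select one of least height $h^*$, breaking ties in a fixed order. Let the *core* $T_0$ consist of its $t$ vertices with smallest labels, and put

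$$T_-=\{v\notin T_0:h_v<h^*\},\qquad T=\{v:h_v\le h^*+\Delta\}.$$

Announce $p=\eta_{aa}$, where $a$ is the color of the core. This completes the first stage. If this or a later operation is impossible, the procedure gives an arbitrary output.

Under (7), only $O((\rho/\ell)^m)=O(\sqrt K)$ cells are occupied. Under (9), one of them therefore contains $t$ vertices with scores at most $h_0$. Hence $h^*\le h_0+O(\ell)$. It follows that $T_0\subseteq T$, that all vertices of $T$ are low, and that $|T|\le4K$.

Call $(\mathbf x,\mathbf y)$ and the offset *good* if (7), (9), and the following two conditions hold.

1. No low vertex leaves its cell when each of its block degrees changes by at most $s$.
2. For all low $u$ and $v$, such changes cannot make $h_v$ reach or cross the height of the cell of $u$, or that height plus $\Delta$.

Each coordinate of the corner of the cube of $u$ is uniform on $\ell$ consecutive integers, and the score has nonzero slope in the first coordinate. So these conditions fail with probability $O(K^2s/\ell)$. By (6), the good event has probability $1-O(1/K)$.

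On the good event, *every graph whose block degrees differ from those of $\mathbf y$ by at most $s$ has the same selection $(h^*,T_0,T_-,T)$.* Indeed, low vertices keep their cells and their positions relative to $h^*$ and $h^*+\Delta$. In both graphs, all other vertices have scores above $h^*+\Delta$ and lie in cells of height above $h^*$.

*Step 3: The queries.* At a cost of $1/K$ in probability, assume that $H$ has exactly the law $G(t,p)$, with some conditional law for the types. Replace the graph on $T_0$ by $H$, and call the result $\mathbf y^0$.

Divide $T$ into classes, numbered $0,\dots,J_0-1$ in a fixed way. One class is $T_-$, and one is $T\setminus(T_-\cup T_0)$. A core vertex is classified by its type and by the residues modulo $\omega$, in $\mathbf y^0$, of

$$d_{v1},\dots,d_{vm}\quad\text{and}\quad d_{v0}:=\sum_{u\in T_-}\sigma_uy_{uv}.$$

Give the vertices of class $j$ the tag $\phi_v=(4K+1)^j$. For $S\subseteq T$, the sum $\phi(S)$ of the tags is less than $D$, and it determines the number of vertices of $S$ in each class.

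Let $\bar\beta$ be whichever of $\beta_1$ and $1/\beta_1$ has positive valuation. Let $R$ be the set of vertices of color 1 outside $T$. For $\tau=1,\dots,L$, construct $\mathbf y^\tau$ from $\mathbf y^0$ as follows. For every $v\in T$, add or delete $\omega\tau\phi_v$ uniformly chosen edges between $v$ and $R$. Choose the direction that multiplies $w_v$ by $\bar\beta^{\omega\tau\phi_v}$. Then apply the given algorithm to each $(\mathbf x,\mathbf y^\tau,N)$.

All block degrees of $\mathbf y^0,\dots,\mathbf y^L$ are within $s$ of those of $\mathbf y$.

*Step 4: Each query is typical.* We claim that, for every graph $\mathbf y'$,

$$P(\mathbf y^\tau=\mathbf y',\text{ good}\mid\mathbf x,\text{offset})\le(1+1/K)\,P(\mathbf Y=\mathbf y'\mid\mathbf x). \tag{10}$$

By Step 2, only graphs $\mathbf y$ with the same selection as $\mathbf y'$ contribute. Moreover, $\mathbf y'$ determines $H$ and the residues used in Step 3. Thus, for each assignment of types, $\mathbf y'$ determines the signed changes $s_v$ of the block degrees in passing from $\mathbf y^0$ to $\mathbf y^\tau$. The conditional probabilities of the type assignments given $H$ sum to 1. It therefore suffices to bound the probability of obtaining $\mathbf y'$ when the operations, with this fixed selection and these fixed $s_v$, are applied to an unrestricted graph drawn from $P(\cdot\mid\mathbf x)$.

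Replacing the core preserves this law. The neighborhoods in $R$ of the vertices of $T$ are independent of each other and of the remaining edges. They are uniform given their sizes, and random additions or deletions preserve uniformity. So the probability in question is

$$P(\mathbf Y=\mathbf y'\mid\mathbf x)\prod_{v\in T}\frac{b_v(j_v-s_v)}{b_v(j_v)},$$

where $j_v$ is the number of neighbors of $v$ in $R$ in the graph $\mathbf y'$, and $b_v$ is the $\mathrm{Bin}(|R|,\eta_{x_v1})$ probability function. If any good graph contributes, each $j_v$ is within $O(\rho)$ of the mean. The product is then at most $\exp(O(Ks\rho/n))\le1+1/K$, which proves (10).

Consequently, for each $\tau$, the probability of the good event together with a wrong answer is at most $(1+1/K)(1-\pi)$.

In case (a), the fraction of correct answers, counted as zero outside the good event, has expectation at least $4/\lambda-O(1/K)$. It therefore exceeds $2/\lambda$ with probability at least $1/\lambda$. In case (b), with probability $1-O(1/K)$ the good event occurs and all $L$ answers are correct.

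*Step 5: The answers approximate values of a polynomial.* Assume the good event, and let $W_\tau$ denote the weights in $\mathbf y^\tau$. For $g(S)\le K_1$, with scores taken in $\mathbf y^\tau$,

$$\nu(W_\tau(S))-h^*g(S)=\sum_{v\in S}g_v(h_v-h^*)+O(K^2).$$

The summands are negative on $T_-$, are $O(\ell)$ on $T_0$, are nonnegative elsewhere, and exceed $\Delta$ outside $T$. Their sum over $T_-$ differs from its value in $\mathbf y^0$ by $O(Ks)$. Hence, for a suitable integer $E=Ct\ell$, all the numbers

$$\Omega_\tau(S)=\left(r^{E-h^*(g(S)-g(T_-))}\,\frac{W_\tau(S)}{W_0(T_-)}\right)^N$$

belong to $\mathcal O$, and those with $S\not\subseteq T$ are divisible by $r^{N\Delta}$.

Every $S\subseteq T$ has $g(S)\le K_1$ and satisfies $\Omega_\tau(S)=\Omega_0(S)\xi_\tau^{\phi(S)}$, where $\xi_\tau=\bar\beta^{N\omega\tau}$. Therefore

$$\Phi_\tau:=\sum_{g(S)\le K_1}\Omega_\tau(S)\equiv\Pi(\xi_\tau)\pmod{r^{N\Delta}},\qquad \Pi(\xi):=\sum_{S\subseteq T}\Omega_0(S)\,\xi^{\phi(S)}.$$

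The number $\Phi_\tau$ is a known linear combination of the level sums of $\mathbf y^\tau$. Compute it from the answers, replacing any value outside $\mathcal O$ by 0.

Differences of the $\xi_\tau$ have valuation $O(NL)$. In case (a), Lemma 3 and (6) give at most $\lambda$ candidates for $\Pi$ modulo $r^{\Theta'}$, with $\Theta'\ge N\Delta/(2\lambda)$. In case (b), Lagrange's formula gives $\Pi$ to at least this precision.

*Step 6: Reading the profile.* Prescribe the numbers of vertices taken from the core classes, with total $j$. One coefficient of $\Pi$ is the sum of $\Omega_0(T_-\cup S)$ over the sets $S\subseteq T_0$ with these numbers.

Let $v_0$ be the first core vertex and $\sigma$ the sign of the core. For $v\in T_0$, put

$$\psi_v=r^{-h^*g_v}w_v\prod_{u\in T_-}(fz^{y_{uv}})^{\sigma_u\sigma},\qquad \chi_v=\frac{\psi_v}{\psi_{v_0}}=z^{\sigma(d_{v0}-d_{v_00})}\prod_{b=1}^m\beta_b^{\sigma(d_{vb}-d_{v_0b})},$$

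evaluated in $\mathbf y^0$. Then $\nu(\psi_{v_0})=O(\ell)$, and all exponents in $\chi_v$ are $O(\ell)$. The coefficient equals

$$\left(r^E\psi_{v_0}^jf^{\binom j2}\right)^N\ \sum_S\Big(z^{e_H(S)}\prod_{v\in S}\chi_v\Big)^N. \tag{11}$$

The first factor is known and has valuation $O(Nt\ell)$.

Let $Q^*$ be the product of the numerators and denominators of $z,\beta_1,\dots,\beta_m$, raised to the power $CNt\ell$. Then $Q^*$ times the sum in (11) is a nonnegative integer of size $\exp(O(Nt\ell))$. The correct candidate gives this integer modulo $r^{\Theta'-O(Nt\ell)}$. By (6) the modulus exceeds the size bound, so the integer is determined exactly.

Finally, reduce modulo $M$. Both $Q^*$ and the $\chi_v^N$ are units, and the residue of $\chi_v^N$ depends only on the class of $v$. Dividing by these units gives $\sum_Sz^{Ne_H(S)}$ for the prescribed class numbers. Summing over the class numbers that have given type totals yields the profile. ■

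### Proof of Lemma 1

Linear algebra in this proof is over $\mathbb F_2$. Put $w=t-k$ and $a=\min(p,1-p)$.

*The reference experiment.* Let $H\sim G(t,p)$. Let $\mathbf A$ be its adjacency matrix outside $U$, and let $b_1,\dots,b_k\in\mathbb F_2^w$ be the neighborhoods outside $U$ of the vertices of $U$. Generate each entry of $b_j$ as a mixture. With probability $a$ it is *free* and uniform, and otherwise it has mean $(p-a/2)/(1-a)$. Let $J_j$ be the set of free positions of $b_j$.

Choose a uniformly random set $I_0$ of vertices outside $U$. Let $I\subseteq I_0$ index the first basis of the rows of $\mathbf A[I_0]$. Since $\mathbf A$ is symmetric, $\mathbf A[I]$ is invertible. Let $\Psi$ be its inverse, padded with zeros. Consider the equations

$$b_j^{\top}\Psi b_i=H_{ij}+\Gamma_{ij}\qquad(1\le i<j\le k). \tag{12}$$

*The equations imply (5).* For the indicator vector $\xi$ of $R\subseteq I$, let $Q(\xi)=e_H(R)\bmod2$. Then $Q(\xi+\xi')=Q(\xi)+Q(\xi')+\xi^\top\mathbf A\xi'$. With $b_S=\sum_{v\in S}b_v$, this gives

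$$e_H(S\cup R)\equiv e_H(S)+Q(\xi+\Psi b_S)+Q(\Psi b_S).$$

Because $\mathbf A[I]$ is invertible, $\big(\sum_\xi(-1)^{Q(\xi)}\big)^2=2^{|I|}$. Moreover, $\Psi\mathbf A\Psi=\Psi$ and (12) give

$$e_H(S)+Q(\Psi b_S)\equiv e_\Gamma(S)+\sum_{v\in S}Q(\Psi b_v).$$

So (5) holds with $\epsilon_v=(-1)^{Q(\Psi b_v)}$.

*The sampler.* Generate everything except the free entries as in the reference experiment. For $j=1,\dots,k$, check whether the restrictions to $J_j$ of the vectors $\Psi b_i$, $i<j$, are linearly independent. If so, choose the free entries of $b_j$ uniformly subject to (12). Otherwise declare failure, and choose all remaining entries without constraints.

Put $k'=\binom k2$. The sampler has density at most $2^{k'}$ relative to the reference experiment. Its successful part has density $\mathcal L$, which equals $2^{k'}$ if all checks and all equations hold, and 0 otherwise.

*Two witnesses.* In the reference experiment, draw an independent second set $I_0'$, giving $\Psi'$ and $\mathcal L'$. Let $\mathcal B$ be the event that, for some $j$, the $2(j-1)$ restrictions to $J_j$ of $\Psi b_i$ and $\Psi'b_i$, $i<j$, are linearly dependent. We show that

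$$P(\mathcal B)=O(e^{-c\sqrt t}). \tag{13}$$

A vector of independent Bernoulli($p$) entries satisfies $j$ independent affine equations with probability at most $(1-a)^j$. Except with probability $O(e^{-cw})$, we have $|I_0|\ge0.4w$. Apply the bound successively to the first $\lceil w/10\rceil$ rows of $\mathbf A[I_0]$, restricted to the other columns of $I_0$. It shows that $|I|\ge w/10$, and hence that $|I\setminus I_0'|\ge w/30$, again except with probability $O(e^{-cw})$.

The rows of $\Psi+\Psi'$ indexed by $I\setminus I_0'$ are independent rows of $\Psi$. We may therefore assume that $\Psi$, $\Psi'$, and $\Psi+\Psi'$ all have rank at least $w/30$.

Fix $j$ and a nontrivial combination of the $\Psi b_i$ and $\Psi'b_i$, $i<j$. For some $i$, it is one of these three matrices applied to $b_i$, plus a vector independent of $b_i$. So it has fewer than $\sqrt w$ nonzero entries with probability at most $(w+1)^{\sqrt w}(1-a)^{w/30}$. Otherwise it vanishes on the independent random set $J_j$ with probability at most $(1-a)^{\sqrt w}$. A union bound over at most $k4^k$ choices proves (13).

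*Conclusion.* Failure implies $\mathcal B$. So the sampler fails with probability at most $2^{k'}P(\mathcal B)$, and $E\mathcal L\ge1-2^{k'}P(\mathcal B)$.

Revealing the free entries of $b_1,\dots,b_k$ in turn shows that the probability that both systems (12) hold while $\mathcal B$ does not occur is at most $4^{-k'}$. Hence $E\mathcal L\mathcal L'\le1+4^{k'}P(\mathcal B)$, and

$$E\big(E[\mathcal L\mid H,J_1,\dots,J_k]-1\big)^2=E\mathcal L\mathcal L'-2E\mathcal L+1\le3\cdot4^{k'}P(\mathcal B).$$

Since $k^2\le t^{2/5}$, both assertions follow from (13). ■

### Proof of Lemma 2

Write $\#\mathcal C$ for the number of satisfying inputs of a circuit $\mathcal C$. We use constants, NOT gates, and AND gates.

*A short list for several circuits.* Let $\mathcal C_1,\dots,\mathcal C_j$, with $j\le4\lambda^3$, be circuits of size at most $\lambda$ with equally many inputs. Combine them into a circuit of size $O(\lambda^4)$ with additional selector inputs and $j$ outputs. If the selector equals $i\in\{1,\dots,j\}$ and $\mathcal C_i$ accepts, exactly the first $i$ outputs equal 1. Otherwise all outputs are 0.

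Introduce a variable in $\mathbb F_2$ for each input and gate. Constants and NOT gates give affine equations. For an AND gate with inputs $u,v$ and output $w$, introduce four *marked* variables, with equations setting them equal to

$$w,\qquad u+w,\qquad v+w,\qquad 1+u+v+w.$$

Exactly one of these equals 1 if $w=uv$, and exactly three do otherwise. Introduce also a separate *output* variable equal to each output. If there are $G$ AND gates, then $\#\mathcal C_i$ is the number of solutions of this affine system in which exactly $G$ marked variables and exactly $i$ output variables equal 1.

Let $\Gamma$ be the incidence graph of the variables and the $G'$ equations. Its vertex set $U$ has $O(\lambda^4)\le t^{1/5}$ elements. Put $\epsilon'_v=-1$ for equations with constant term 1, and $\epsilon'_v=1$ for all other vertices. For a fixed set of variables, the sum of $(-1)^{e_\Gamma(S)}\prod_{v\in S}\epsilon'_v$ over all sets of equations is $2^{G'}$ if the variables form a solution, and 0 otherwise.

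Apply Lemma 1 to $\Gamma$. By (5),

$$\sum_S\ \prod_{v\in S}\epsilon_v\epsilon'_v\sum_{R\subseteq I}(-1)^{e_H(S\cup R)}=\pm2^{|I|/2+G'}\,\#\mathcal C_i,$$

where $S\subseteq U$ contains $G$ marked variables and $i$ output variables.

Use six types in $U$, recording $\epsilon_v\epsilon'_v$ and whether $v$ is marked, an output, or neither. Use one further type for $I$ and one for the remaining vertices. Modulo $M$, the left side is then a known signed sum of entries of the profile.

Apply Theorem 4(a) independently $\lambda^2$ times, and try both signs. Since $M$ is odd, we obtain at most $2\lambda^3$ vectors. They include $(\#\mathcal C_1,\dots,\#\mathcal C_j)$ modulo $M$, except with probability $O(e^{-\lambda})$.

*From a list to the answer.* We use the pruning idea of enumerative counting (Cai and Hemachandra 1991). Let $\mathcal C$ be the given circuit. Maintain at most $2\lambda^3$ circuits, obtained from $\mathcal C$ by fixing equally many inputs. Maintain also at most $2\lambda^3$ distinct candidate vectors for their counts, each labeled by a residue. The invariant is that the true vector is a candidate, with label $\#\mathcal C\bmod M$. To begin, list the candidates for $\mathcal C$ itself.

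At each step, split every circuit by fixing one more input, and list candidates for the resulting circuits. Keep a vector if its pairwise sums form an old candidate, and give it the label of that candidate. Then retain at most $2\lambda^3$ coordinates on which the kept vectors remain distinct. The invariant is preserved.

After at most $\lambda$ steps no inputs remain. Evaluate the circuits directly and return the label of the true vector. The failure probability is $O(\lambda e^{-\lambda})$. ■

### Proof of Theorem 1

In Definition 1, take all signs, charges, and $\alpha_a$ equal to 1, and let $f=1$, $\beta_b=2$, and $z=1/4$. Then $W(S)=2^{\mathrm{cut}(S)}$, and

$$Z_k=\sum_{i,j}F_k(i,j)\,2^{N(e(V)-i-j)}.$$

The pair $N=\lambda$, $M=4^\lambda+1$ has period 4, and $z^N\equiv-1\pmod M$. If $\gamma<1/(200mA)$, then $n^{-\gamma}\ge4/\lambda$ for large $\lambda$.

Lemma 2 now gives $\#\mathcal C$ modulo $M$, and hence exactly, since $\#\mathcal C\le2^\lambda$. Counting satisfying inputs is #P-complete (Valiant 1979). ■

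### Proof of Theorem 2

We need the following estimate, in which distance means Hamming distance.

**Lemma 4.** *Let $m=2$, and suppose that the $\eta_{ab}$ are not all equal. There is a $\kappa>0$ such that, with probability $1-O(n^{-10})$, the following holds for all $J\ge0$. The colorings at distance more than $J$ from $\mathbf X$, and also from its complement if $\eta_{11}=\eta_{22}$, contribute a fraction at most $e^{-\kappa n(J+1)}$ of the likelihood.*

**Proof.** After renaming colors, assume $\eta_{11}\ne\eta_{12}$. We may also assume $n_1,n_2\ge cn$. Reverse the colors on a set $S$, where $|S|\le n/2$ if $\eta_{11}=\eta_{22}$. At least $cn|S|$ pairs then change their edge probability, for the following reasons.

- If at least $n_1/4$ vertices of color 1 lie outside $S$, use the pairs joining them to $S$.
- Otherwise, if $\eta_{11}\ne\eta_{22}$, use the pairs of color 1 inside $S$.
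- In the remaining case, at least $n/4$ vertices of color 2 lie outside $S$. Use the pairs joining them to $S$.

The change in the complete-data log likelihood is $O(|S|)$ plus a sum of independent bounded terms, one for each changed pair, with means at most $-c$. By Hoeffding's inequality, the change is at most $-2\kappa n|S|$ except with probability $e^{-cn|S|}$. A union bound makes this simultaneous in $S$.

If $\eta_{11}=\eta_{22}$, complementing a coloring leaves all edge probabilities unchanged, so the same bound holds around the complement of $\mathbf X$. Finally, $2\sum_{j>J}n^je^{-2\kappa nj}\le e^{-\kappa n(J+1)}$ for large $n$. ■

For part (a), put $\beta=\beta_1=\beta_2$. We have $e(S)-e(V\setminus S)=\sum_{v\in S}\deg v-e(V)$. So the inner sum in (2) is $\beta^{-e(V)}$ times the $k$-th elementary symmetric polynomial in the numbers $\beta^{\deg v}$, which is computable in polynomial time.

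For part (b), we may assume by (a) that the $\eta_{ab}$ are not all equal. As in Snijders and Nowicki (1997, Section 6), use the number $C_{uv}$ of common neighbors of $u$ and $v$. With probability $1-O(n^{-10})$, all these numbers satisfy $C_{uv}=n\mu_{X_uX_v}+O(\rho)$, where $\mu_{aa'}=\sum_b\theta_b\eta_{ab}\eta_{a'b}$. Since

$$\mu_{11}+\mu_{22}-2\mu_{12}=\sum_b\theta_b(\eta_{1b}-\eta_{2b})^2>0,$$

the two rows of $\mu$ differ. Hence $u$ and $v$ have the same color exactly when $\max_{w\ne u,v}|C_{uw}-C_{vw}|\le n^{3/4}$.

Now sum over the colorings within a constant distance $J$ of the recovered coloring or its complement. By Lemma 4, a sufficiently large $J$ gives $Cn$ digits. ■

### Proof of Theorem 3

We use the following *rounding principle*. Let $I_1,I_2,\dots$ be integers in $[0,I^*]$, where $I^*\ge1$, and let $a_1,a_2,\dots$ be known positive rationals with $a_{i+1}\le a_i/(8I^*)$. If $\sum_ia_iI_i$ is known with error at most $a_j/4$, then $I_1,\dots,I_j$ can be found successively by rounding. Indeed, the terms after the $i$-th sum to at most $a_i/7$.

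*From one number to the level sums.* Let $\mathbf x^S$ be the true coloring reversed on $S$. For a vertex of color $a$, with $a'=3-a$, put

$$w_v=\frac{\theta_{a'}}{\theta_a}\prod_b\left(\frac{\eta_{a'b}}{\eta_{ab}}\right)^{d_{vb}}\left(\frac{1-\eta_{a'b}}{1-\eta_{ab}}\right)^{n_b-1_{a=b}-d_{vb}}.$$

This is the likelihood ratio for reversing $v$ alone. Correcting for the pairs inside $S$ gives $P(\mathbf y,\mathbf x^S)/P(\mathbf y,\mathbf x)=W(S)$. Here $W$ is as in Definition 1, with the constants (1), signs $+1$ and $-1$ for colors 1 and 2, and

$$f=\frac{(1-\eta_{11})(1-\eta_{22})}{(1-\eta_{12})^2}.$$

Since $z\ne1$, we may rename the colors so that $\beta_1\ne1$.

Define the algebraic numbers

$$\Lambda_a=\prod_b\left(\frac{\eta_{a'b}}{\eta_{ab}}\right)^{\theta_b\eta_{ab}}\left(\frac{1-\eta_{a'b}}{1-\eta_{ab}}\right)^{\theta_b(1-\eta_{ab})},\qquad \Lambda(S)=\prod_{v\in S}\Lambda_{x_v}.$$

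Each $-\log\Lambda_a$ is a weighted sum of Kullback-Leibler divergences, not all zero. So $\Lambda_a<1$. If $\log\Lambda_1/\log\Lambda_2$ is rational, choose the charges in this ratio. Otherwise let both charges be 1. In either case $\Lambda(S)$ determines $g(S)$.

Let $n'$ be the largest multiple, not exceeding $n$, of a common denominator of the exponents in $\Lambda_1$ and $\Lambda_2$. Dividing each $\alpha_a$ by the rational $\Lambda_a^{n'}$ gives a weight system $\widetilde W$ with $W(S)=\Lambda(S)^{n'}\widetilde W(S)$.

With probability $1-O(n^{-10})$, the conclusion of Lemma 4 holds, and $n_b=\theta_bn+O(\rho)$ and $d_{vb}=\theta_b\eta_{x_vb}n+O(\rho)$ for all $v,b$. Take $J=CK_1$ for a large integer $C$. For $|S|\le J$, the number $\widetilde W(S)$ is then a product of fixed rationals with integer exponents $O(J\rho)$. So there are known integers $Q^*$ and $I^*$, both $\exp(O(J\rho))$, such that the numbers $Q^*\widetilde W(S)$ are integers with sum at most $I^*$.

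Divide the computed likelihood by $P(\mathbf y,\mathbf x)$. If $\eta_{11}=\eta_{22}$, divide also by 2. In that case $\theta=1/2$, so complementary colorings contribute equally. If $A$ is large enough that $J=o(n^\varepsilon)$, Lemma 4 shows that after multiplication by $Q^*$ we know

$$\sum_{|S|\le J}\Lambda(S)^{n'}\,Q^*\widetilde W(S)$$

with error $O(Q^*e^{-\kappa nJ})$. For large $C$, this error is below $\frac14(\min_a\Lambda_a)^{K_1n'}$.

Group the terms by the value of $\Lambda(S)$. By Baker (1975, Theorem 3.1), there is a constant $C'$, depending only on $\Lambda_1$ and $\Lambda_2$, such that for integers $|j_1|,|j_2|\le J$ the number $j_1\log\Lambda_1+j_2\log\Lambda_2$ is either zero or at least $J^{-C'}$ in absolute value. So distinct values of $\Lambda(S)^{n'}$ differ by a factor of at least $\exp(n'J^{-C'})$. For large $A$ this exceeds $8I^*$.

The rounding principle recovers all groups with $\Lambda(S)\ge(\min_a\Lambda_a)^{K_1}$. These give the level sums $Z_0,\dots,Z_{K_1}$ of $\widetilde W$, with $N=1$. The success probability has decreased by $O(n^{-10})$.

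*Part (b).* The pair $(1,q)$ has period $q-1$. For sufficiently small $\gamma$, Lemma 2 computes $\#\mathcal C$ modulo $q$. This distinguishes circuits with no satisfying input from circuits with exactly one, which implies $\mathrm{NP}\subseteq\mathrm{BPP}$ (Valiant and Vazirani 1986).

*Part (a).* We combine Theorem 4(b) with a version of the decomposition of Boix-Adserà, Brennan, and Bresler (2019). Choose a prime $q$ that divides no numerator or denominator of $\beta_1$, $\beta_2$, or $z-1$. Use the pair $(1,q)$ and two types, decreasing $\delta$ if necessary. Run the first stage once, obtaining $p$.

Fix $k$, and let $\Gamma$ be any $k$-partite graph on $t$ vertices, with parts $V_1,\dots,V_k$. For each pair $u,v$ in different parts, independently draw Bernoulli($p$) bits $B_{uv}^1,\dots,B_{uv}^R$, conditioned on

$$\sum_{j=1}^Rz^{B_{uv}^j}\equiv\Gamma_{uv}\pmod q.$$

This prescribes the sum of the bits modulo $q$. The distribution modulo $q$ of a sum of $R-1$ unconditioned bits is within $O(e^{-cR})$ of uniform. Hence rejection sampling is efficient, and each conditioned bit has mean $p+O(e^{-cR})$. Take $R=\lceil C\log t\rceil$.

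For each array $\mathbf j=(j_{ab})_{a<b}$ with entries in $\{1,\dots,R\}$, let $H_{\mathbf j}$ have the edges $B^{j_{ab}}_{uv}$ between $V_a$ and $V_b$, and independent Bernoulli($p$) edges within the parts. For large $C$, each $H_{\mathbf j}$ is within $1/K$ of $G(t,p)$. Expanding the product of the $\Gamma_{uv}$ shows that the number of $k$-cliques of $\Gamma$ is congruent to

$$\sum_{\mathbf j}\ \sum_{S:\ |S\cap V_a|=1\text{ for all }a}z^{e_{H_{\mathbf j}}(S)}\pmod q.$$

By inclusion and exclusion, each inner sum is a signed sum of $2^k$ sums over the $k$-subsets of a union of parts. Each of these is an entry of a profile with two types. Thus $2^kR^{\binom k2}$ runs of the second stage give the number of cliques modulo $q$, with total failure probability $o(1)$.

To decide whether a clique exists, retain each vertex with probability $1/2$ and remove the edges at the others. If $\Gamma$ has a clique, the resulting count is a nonzero multilinear polynomial of degree $k$ over $\mathbb F_q$ in the indicators of the vertices. It is therefore nonzero with probability at least $2^{-k}$, and $O(2^k)$ repetitions suffice.

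An arbitrary graph is reduced to the $k$-partite case by taking $k$ copies of its vertex set, and padded to size $\lambda^{25}$ with isolated vertices. So, for every fixed $k$, the existence of a $k$-clique is decided in randomized polynomial time, with an exponent independent of $k$. This is excluded by rETH (Chen, Huang, Kanj, and Xia 2006; see Boix-Adserà, Brennan, and Bresler 2019, Section 2.1, for the randomized form). ■

### Proof of Corollary 1

By Hoeffding's inequality and a union bound, with probability $1-O(n^{-10})$ every set of size $k$ satisfies

$$|\mathrm{cut}(S)-pk(n-k)|\le3k\rho.$$

Thus $\mathrm{cut}(S)=pnk+O(K\rho)$ for $k\le4K$. For any constant $C$, concavity gives

$$pk(n-k)-Ck\rho\ge pn(4K+1)-O(K\rho)\qquad(4K<k\le n/2). \tag{14}$$

(a) These bounds show that the size of a cut determines the size of its smaller side, whenever the latter is at most $4K$. The polynomial $\sum_S\xi^{\mathrm{cut}(S)}$ therefore gives the level sums used in the proof of Theorem 1. Up to a known factor and a change of variable, this polynomial is the restriction of the Tutte polynomial $T(x,y)$ to $(x-1)(y-1)=2$ (Jaeger, Vertigan, and Welsh 1990).

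(b) Use the weight system of Theorem 1 with $\beta$ in place of 2 and $z=\beta^{-2}$, and let $N=1$. There are at most $n^k\le\beta^{-k\rho}$ sets of size $k$. So (14) shows that

$$\tfrac12\sum_S\beta^{\mathrm{cut}(S)}=\sum_{k=0}^{4K}Z_k+O\big(\beta^{pn(4K+1)-CK\rho}\big).$$

The numbers $\beta^{-k\lfloor pn\rfloor}Z_k$ become integers of size $\exp(O(K\rho))$ after multiplication by a known integer of size $\exp(O(K\rho))$. Since $K\rho=o(n)$, the rounding principle recovers $Z_0,\dots,Z_{4K}$.

As in Remark 2 after Theorem 3, there is an odd prime $q$ at which $\beta$ is a unit and $z\equiv-1$. Lemma 2 and the theorem of Valiant and Vazirani (1986) complete the proof. ■
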